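\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x^{\rm in}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Optimal complexity for linearly constrained nonconvex optimization without knowing the error bound constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Luo used a global dual error bound to obtain an $\cO(1/\epsilon^2)$ complexity for smooth nonconvex minimization with linear equality and polyhedral constraints. Their stepsizes require the error bound constant, and their complexity grows with its square. We give a method that needs no error bound constant, no feasible point and no numerical lower bound on the objective. For an $L$-smooth, $\ell$-weakly convex objective with initial gap $\Delta$, it finds an $\epsilon$-stationary solution with $\cO(\sqrt{L\ell}\,\Delta/\epsilon^2)$ gradient evaluations and $\cO(\kappa\sqrt{L\ell}\,\Delta/\epsilon^2)$ matrix-vector products and projections, up to explicit lower-order terms. The hidden constants are absolute, and the condition number $\kappa$ involves only the nearly feasible faces of the polyhedron. Both leading terms are optimal among deterministic methods, including those that know $\kappa$.
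\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{minimize}& f(x)\\[3pt]
\mbox{subject to}& Ax=b,\ x\in P,
\end{array}
\end{equation}
in which $P\subseteq\mathbb{R}^n$ is a polyhedron, $A\in\mathbb{R}^{m\times n}$ is nonzero, and $f$ is smooth and possibly nonconvex. We count two kinds of work. A \emph{gradient call} evaluates $f$ and $\nabla f$ at one point. A \emph{constraint operation} is a product with $A$ or $A^T$, or a projection onto $P$.

Zhang and Luo \cite{ZL22} proved that the smoothed proximal augmented Lagrangian method (S-prox-ALM) of \cite{ZL20} reaches an $\epsilon$-stationary solution of \eqref{P} in $B/\epsilon^2$ iterations. They assume only that $\nabla f$ is Lipschitz continuous and that $f$ is bounded below on the feasible set. The exponent of $\epsilon$ is optimal, but the result depends heavily on the constant $\bar\sigma_5$ of their dual error bound. One stepsize must be of order $(\|A\|\bar\sigma_5)^{-2}$ or smaller, and the bound on the number of gradient calls grows accordingly. Their estimate of $\bar\sigma_5$ is a maximum over exponentially many submatrices. We determine how much of this dependence is necessary.

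\subsection{Related works}
S-prox-ALM has been extended to convex constraints under regularity conditions \cite{ZPL} and to stochastic objectives \cite{HZA}, again with stepsizes tied to error bound constants. Penalty and adaptive augmented Lagrangian methods \cite{KMM,LMX,SM} avoid these constants, but their guarantees are of order $\epsilon^{-5/2}$ or worse. The order $\epsilon^{-5/2}$ was recently attained by a single-loop method for composite problems \cite{LDHC}.

Apart from \cite{ZL22}, the closest work is that of Liu, Lin and Xu. Extending \cite{SH}, they proved a lower bound $\Omega(\kappa' L\Delta/\epsilon^2)$ for linear-span methods, where $\kappa'$ is the condition number of a stacked constraint matrix \cite{LLX23}. They also observed that S-prox-ALM does not match it. Their inexact proximal gradient method \cite{LLX25} takes $\cO(L\Delta/\epsilon^2)$ outer steps. It matches the lower bound up to a logarithmic factor when the stacked matrix has full row rank, or when the problem is polyhedral and homogeneous. It assumes a feasible start and an objective bounded below also off the affine set, and its inner accuracy is ensured through a priori constants.

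\subsection{Our contributions}
\begin{enumerate}
\item Under the assumptions of \cite{ZL22}, we give a method that uses no error bound constant. The leading term of its number of gradient calls does not depend on the constraints. The leading term of its number of constraint operations is linear in a condition number $\kappa$. Neither has a logarithmic factor. If $f$ is $\ell$-weakly convex, the factor $L$ in both improves to $\sqrt{L\ell}$, as is known without equality constraints \cite{KMM}.
\item We prove a dual error bound whose constant involves only the faces of $P$ that nearly meet $\{Ax=b\}$. Thus $\kappa$ can be bounded while $\bar\sigma_5$ is arbitrarily large.
\item We prove matching lower bounds for gradient calls, products and projections. They hold simultaneously, for all deterministic methods.
\end{enumerate}

\noindent{\bf Remark.} Guessing the error bound constant is delicate because $f$ may be unbounded below on $P$. A wrong guess can then produce steady descent through slightly infeasible points, which looks like progress. We therefore check progress occasionally at a point of very small infeasibility. This draws on inexact restoration \cite{MP} and on the guess-and-check principle of \cite{guilty}. Unlike S-prox-ALM, the resulting method has inner loops and takes $\epsilon$ as an input. We work in exact arithmetic and do not optimize absolute constants.

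\section{Preliminaries}
This section fixes the setting, describes the method and states the results.

\subsection{Notations}
\begin{enumerate}
\item $r(x)=Ax-b$ and $X=\{x\in P: r(x)=0\}$.
\item $[\cdot]_+$ is the projection onto $P$, and $N_P(x)$ is the normal cone of $P$ at $x$.
\item Faces of $P$ are nonempty and include $P$ itself. For a face $F$, $\Pi_F$ is the orthogonal projector onto the subspace $V_F=\operatorname{span}(F-F)$.
\item $\sigma_F$ is the smallest positive singular value of $A\Pi_F$, with $\sigma_F=\infty$ if $A\Pi_F=0$.
\item From now on, $\cO(\cdot)$ hides absolute constants only.
\end{enumerate}

\subsection{Our main assumptions}
\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] $f$ is continuously differentiable near $P$, $\nabla f$ is $L$-Lipschitz on $P$, and $f+\frac\ell2\|\cdot\|^2$ is convex on $P$, where $0<\ell\le L$.
\item[(b)] $X\neq\emptyset$ and $\underline f:=\inf_X f>-\infty$.
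\end{enumerate}
\end{assumption}
One can always take $\ell=L$, so nothing is assumed beyond \cite{ZL22}.

\subsection{Stationary solutions and the condition number}
\begin{definition}
A pair $(x,y)\in P\times\mathbb{R}^m$ is an $\epsilon$-stationary solution of \eqref{P} if $\|r(x)\|\le\epsilon$ and $\dist(0,\nabla f(x)+A^Ty+N_P(x))\le\epsilon$.
\end{definition}
This is the notion used in \cite{ZL22}. For $\delta\ge0$ let
\[
\sigma(\delta)=\min\{\sigma_F:\ F\mbox{ is a face containing a point $x$ with }\|r(x)\|\le\delta\},
\]
and define
\[
\sigma=\min\{\sigma(\epsilon),\ \|A\|,\ \sqrt{L\ell}\},\qquad \kappa=\|A\|/\sigma\ge1 .
\]
The term $\sqrt{L\ell}$ appears because $\epsilon$-stationarity is not invariant under scaling of $(A,b)$. It is inactive if $\|A\|\le\sqrt{L\ell}$. Section~\ref{compare} shows that $1/\sigma(\epsilon)\le\bar\sigma_5$.

\subsection{An adaptive primal-dual algorithm for \eqref{P}}\label{algsec}
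Replace $f,A,b,P$ by
\begin{equation}\label{scale}
\frac{\ell}{\epsilon^2}f\Big(\frac\epsilon\ell\,\cdot\Big),\qquad \frac A\ell,\qquad \frac b\epsilon,\qquad \frac\ell\epsilon P .
\end{equation}
This turns $(L,\ell,\epsilon,\sigma)$ into $(L/\ell,1,1,\sigma/\ell)$ and preserves $\kappa$. A pair is $1$-stationary for the new problem exactly when $\epsilon/\ell$ times it is $\epsilon$-stationary for the old one. \emph{We describe and analyze the algorithm with $\ell=\epsilon=1$.} Let $\xin\in P$ be the starting point, and put
\[
\Lambda=3L,\qquad \theta=1/32,\qquad \eta=\theta^2/16=2^{-14},
\]
\[
g_z(x)=f(x)+\|x-z\|^2,\qquad K_\rho(x,z;y)=g_z(x)+\ip{y}{r(x)}+\tfrac\rho2\|r(x)\|^2,
\]
\[
d_\rho(y,z)=\min_{x\in P}K_\rho(x,z;y).
\]
On $P$, the function $g_z$ is $1$-strongly convex with $\Lambda$-Lipschitz gradient. We use three routines.

\medskip\noindent{\bf Sweep.} Let $\varphi_1,\varphi_2$ be convex on $P$ with gradient Lipschitz constants $L_1\le L_2$, and let $x^*$ minimize their sum over $P$. Started at $x\in P$, accelerated gradient sliding \cite[Corollary 2.1]{LO} finds a point of $P$ with optimality gap at most $15L_1\|x-x^*\|^2/k^2$. It uses $k$ gradients of $\varphi_1$, and $k\lceil\sqrt{L_2/L_1}\rceil$ gradients of $\varphi_2$ and projections.

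For $\rho\|A\|^2\ge\Lambda$, let $x'=\mathrm{Sweep}_\rho(x,y,z)$ be its output with $\varphi_1=g_z$, $\varphi_2=K_\rho(\cdot,z;y)-g_z$ and $k=\lceil\sqrt{60\Lambda}\rceil$. By strong convexity,
\begin{equation}\label{sweep}
K_\rho(x',z;y)-d_\rho(y,z)\le\tfrac12\big(K_\rho(x,z;y)-d_\rho(y,z)\big).
\end{equation}
A sweep costs $\cO(\sqrt L)$ gradient calls and $\cO(\sqrt\rho\,\|A\|)$ constraint operations.

\medskip\noindent{\bf Penalty.} Write $\varphi=K_{\bar\rho}(\cdot,z;0)$ and $\bar\Lambda=\Lambda+\bar\rho\|A\|^2$. The routine $\mathrm{Penalty}_{\bar\rho}(z)$ starts from $u=\xin$ and computes $x=[u-\nabla\varphi(u)/\bar\Lambda]_+$. It returns $x$ if $2\bar\Lambda\|x-u\|\le\eta$. Otherwise it replaces $u$ by $\mathrm{Sweep}_{\bar\rho}(u,0,z)$ and repeats. With $v=\bar\Lambda(u-x)+\nabla\varphi(x)-\nabla\varphi(u)$, the output satisfies
\begin{equation}\label{pen}
v\in\nabla g_z(x)+\bar\rho A^Tr(x)+N_P(x),\qquad\|v\|\le\eta .
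\end{equation}
We have $\frac{\bar\Lambda}2\|x-u\|^2\le\varphi(u)-\min_P\varphi$, and initially this gap is at most $\frac12\|\nabla\varphi(\xin)\|^2$. The number of passes is therefore
\begin{equation}\label{pencost}
\cO\big(\log(2+\bar\Lambda\|\nabla\varphi(\xin)\|^2)\big).
\end{equation}

\noindent{\bf Restore.} The routine $\mathrm{Restore}(x,\delta)$ applies FISTA with stepsize $\|A\|^{-2}$ to $\min_P\frac12\|r\|^2$, starting at $x$. It restarts whenever $\|r\|$ has been halved (cf.\ \cite{RA}), and returns the first point with $\|r\|\le\delta$. Between restarts, the iterates satisfy, for every $u^*\in X$,
\begin{equation}\label{fista}
\|r(u^k)\|\le\frac{2\|A\|\,\|u^0-u^*\|}{k+1},\qquad\|u^k-u^*\|\le\|u^0-u^*\| .
\end{equation}
The first inequality is \cite[Theorem 4.4]{BT}. Its proof also gives $\|t_ku^k-(t_k-1)u^{k-1}-u^*\|\le\|u^0-u^*\|$ with $t_k\ge1$, and the second inequality follows by induction.

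\medskip
In Algorithm~\ref{alg}, $s$ is the current guess of $\sigma$. One pass of the outer loop is called an \emph{epoch}. The inner loop is S-prox-ALM with a sweep as its primal step and a safeguarded update of $z$. In every epoch, $\rho\ge3$, $\rho\|A\|^2\ge\Lambda$, $1\le T\le S$ and $\bar\rho\ge\rho$.

\begin{algorithm}[ht]
\caption{Adaptive S-prox-ALM (for $\ell=\epsilon=1$)}\label{alg}
\begin{algorithmic}[1]
\STATE $z=\xin$, \ $t=0$, \ $s=\min\{\|A\|,\sqrt L\}$;
\LOOP
\STATE $\rho=\Lambda/s^2$, \ $S=1+\|\nabla f(\xin)\|+\sqrt\rho\,\|r(\xin)\|+t$, \ $T=\lfloor S^{3/4}\rfloor$, \ $\bar\rho=\rho S^2/(\eta^2T)$;
\STATE $x^0=\mathrm{Penalty}_{\bar\rho}(z)$, \ $y^0=(\bar\rho-\rho)r(x^0)$, \ $z^0=z$, \ $V=K_{\bar\rho}(x^0,z;0)$;
\FOR{$j=0,\dots,T-1$}
\STATE $y^{j+1}=y^j+\frac\rho8r(x^j)$, \ $x^{j+1}=\mathrm{Sweep}_\rho(x^j,y^{j+1},z^j)$;
\STATE $\omega_j=K_\rho(x^j,z^j;y^{j+1})-K_\rho(x^{j+1},z^j;y^{j+1})+\rho\|r(x^{j+1})\|^2$;
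\STATE {\bf if} $\omega_j>\theta^2$ {\bf then} $z^{j+1}=z^j$;
\STATE {\bf else if} $\|x^{j+1}-z^j\|>7\theta$ {\bf then} $z^{j+1}=z^j+\theta(x^{j+1}-z^j)/\|x^{j+1}-z^j\|$;
\STATE {\bf else} exit the inner loop;
\ENDFOR
\STATE let $z^+$ be the last $z^j$ defined, and $x^+=\mathrm{Penalty}_{\bar\rho}(z^+)$;
\STATE {\bf if} $\|x^+-z^+\|\le12\theta$ and $\|r(x^+)\|\le1$ {\bf then return} $(x^+,\bar\rho\,r(x^+))$;
\STATE $w=\mathrm{Restore}\big(x^+,\,4^{-T}/(S\sqrt\rho)\big)$;
\STATE {\bf if} $g_{z^+}(w)\le V-\eta T/2$ {\bf then} $z=z^+$, $t=t+T$ (accept) {\bf else} $s=s/2$ (reject).
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence result}
We state the results in the original units. Let
\[
\Delta=\min_{x\in X}\{f(x)+\ell\|x-\xin\|^2\}-\underline f,\qquad
R=\|\nabla f(\xin)\|+\frac{\sqrt{L\ell}}{\sigma}\|r(\xin)\| .
\]
If $\xin$ is feasible, then $\Delta\le f(\xin)-\underline f$ and $R=\|\nabla f(\xin)\|$.

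\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, let $\xin\in P$ and $\epsilon>0$, and put
\[
N=\frac{\sqrt{L\ell}\,\Delta}{\epsilon^2}+\sqrt{\frac L\ell}\left(\frac R\epsilon+\log^8\frac{2\kappa L}\ell\right).
\]
Algorithm~\ref{alg}, applied after the scaling \eqref{scale}, yields an $\epsilon$-stationary solution of \eqref{P} with
\begin{enumerate}
\item $\cO(N)$ gradient calls, and
\item $\cO(\kappa N)$ constraint operations.
\end{enumerate}
The only constants it needs are $L$, $\ell$, $\|A\|$ and $\epsilon$.
\end{theorem}

For the lower bound, a method may be any deterministic rule that knows $b$, $\xin$ and the parameters in the statement, and accesses $f,A,P$ only by gradient calls and constraint operations.

\begin{theorem}\label{lower}
Let $0<\ell\le L$, $\epsilon>0$, $\bar\kappa\ge6$ and $\bar\Delta\ge540\epsilon^2/\ell$, and put $N_0=\sqrt{L\ell}\,\bar\Delta/(2160\epsilon^2)$. For every deterministic method and every budget $M\in\mathbb N$, there is an instance satisfying Assumption~\ref{ass}, with
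\[
\xin=0\in X,\qquad\kappa\le\bar\kappa,\qquad\Delta\le\bar\Delta,\qquad R=6\epsilon,
\]
such that the following holds. If the method returns an $\epsilon$-stationary solution within $M$ calls in total, then it has made at least $N_0$ gradient calls, at least $\bar\kappa N_0/10$ products, and at least $\bar\kappa N_0/10$ projections.
\end{theorem}

Hence both counts in Theorem~\ref{main} are optimal up to absolute constants whenever the first term of $N$ dominates. Sections~\ref{conv} and~\ref{ebsec} prove Theorem~\ref{main}, and Section~\ref{lbsec} proves Theorem~\ref{lower}.

\section{Convergence Analysis}\label{conv}
Throughout this section $\ell=\epsilon=1$. We show that an epoch with $s\le\sigma$ is never rejected. We also show that a sufficiently long accepted epoch makes real progress, whatever the value of $s$.

\subsection{A potential function}
Let
\[
\Psi(z)=\min_{x\in X}g_z(x),\qquad\bar x(z)=\arg\min_{x\in X}g_z(x).
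\]
Within an epoch we use the potential of \cite{ZL20,ZL22},
\[
\phi(x,y,z)=K_\rho(x,z;y)-2d_\rho(y,z)+2\Psi(z),\qquad\phi^j=\phi(x^j,y^j,z^j).
\]
Since $K_\rho\ge d_\rho$ on $P$ and $\Psi\ge d_\rho$, we have $\phi^j\ge\Psi(z^j)\ge\underline f$. The next estimates hold for every $s$ and are proved in Appendix~\ref{app}.

\begin{lemma}\label{basic}
Consider inner iteration $j$. Let $\hat x$ minimize $K_\rho(\cdot,z^j;y^{j+1})$ over $P$, and put $\phi'=\phi(x^{j+1},y^{j+1},z^j)$. Then:
\begin{enumerate}
\item[(a)] $\phi'\le\phi^j-\omega_j/16$;
\item[(b)] $\|x^{j+1}-\hat x\|^2\le2\omega_j$ and $\rho\|r(\hat x)\|^2\le4\omega_j$;
\item[(c)] for every $e\in\mathbb R^n$,
\[
\phi(x^{j+1},y^{j+1},z^j+e)\le\phi'-2\ip{x^{j+1}-z^j}{e}+5\|e\|^2+4\|\hat x-\bar x(z^j)\|\,\|e\| .
\]
\end{enumerate}
\end{lemma}

\subsection{The error bounds}
We need to control the last term in Lemma~\ref{basic}(c), and also the routines Penalty and Restore. The following lemma, proved in Section~\ref{ebsec}, does this.

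\begin{lemma}\label{eb}
Let $z\in\mathbb R^n$ and $H(z)=\|\Pi_P\nabla g_z(\bar x(z))\|$.
\begin{enumerate}
\item[(a)] If $x\in P$, $\|r(x)\|\le1$ and $v\in\nabla g_z(x)+A^Ty+N_P(x)$ for some $y$, then
\[
\|x-\bar x(z)\|\le\|v\|+\sqrt\Lambda\,\|r(x)\|/\sigma .
\]
\item[(b)] There is $\bar y$ with $0\in\nabla g_z(\bar x(z))+A^T\bar y+N_P(\bar x(z))$ and $\|\bar y\|\le H(z)/\sigma$. Moreover,
\[
H(z)\le2\sqrt\Lambda\,\big(\|\nabla f(\xin)\|+2\|z-\xin\|+\sqrt\Lambda\,\|r(\xin)\|/\sigma\big).
\]
\item[(c)] $\dist(x,X)\le\|r(x)\|/\sigma$ for all $x\in P$.
\end{enumerate}
\end{lemma}

By part (c) and \eqref{fista}, each run of FISTA in Restore takes at most $4\kappa$ steps and moves its starting point $u^0$ by at most $2\|r(u^0)\|/\sigma$. Summing a geometric series gives
\begin{equation}\label{move}
\|\mathrm{Restore}(x,\delta)-x\|\le4\|r(x)\|/\sigma .
\end{equation}

\subsection{Convergence proof}
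\begin{lemma}\label{descent}
Suppose $s\le\sigma$. If the inner loop exits at iteration $j$, then $\|\bar x(z^j)-z^j\|\le11\theta$. Otherwise $\phi^{j+1}\le\phi^j-\eta$.
\end{lemma}
\begin{proof}
If $\omega_j>\theta^2$, apply Lemma~\ref{basic}(a). Now let $\omega_j\le\theta^2$. Lemma~\ref{basic}(b) gives $\|x^{j+1}-\hat x\|\le2\theta$ and $\sqrt\rho\,\|r(\hat x)\|\le2\theta$, so $\|r(\hat x)\|\le1$. Apply Lemma~\ref{eb}(a) to $\hat x$ with $v=0$ and $y=y^{j+1}+\rho r(\hat x)$. Since $\sqrt\Lambda/\sigma\le\sqrt\rho$, we get $\|\hat x-\bar x(z^j)\|\le2\theta$.

At an exit $\|x^{j+1}-z^j\|\le7\theta$, and the triangle inequality gives the first claim. Otherwise, parts (a) and (c) of Lemma~\ref{basic} give $\phi^{j+1}-\phi^j\le(-14+5+8)\theta^2\le-\eta$.
\end{proof}

The next lemma describes Penalty for an arbitrary guess.

\begin{lemma}\label{penalty}
In any epoch, let $\mu=\max\{1,s/\sigma\}$, so that $\mu\le\kappa$. Let $\zeta\in\{z^0,z^+\}$ and $x=\mathrm{Penalty}_{\bar\rho}(\zeta)$. Then
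\begin{gather}
\Psi(\zeta)\le g_\zeta(u)+3\mu^2S\sqrt\rho\,\|r(u)\|\quad\mbox{for all }u\in P,\label{p1}\\
\Psi(\zeta)-5\mu^4\eta^2T\le K_{\bar\rho}(x,\zeta;0)\le\Psi(\zeta)+\eta^2/2,\label{p2}\\
\sqrt\rho\,\|r(x)\|\le4\mu^2\eta^2T/S.\label{p3}
\end{gather}
If $s\le\sigma$, then also $\|\Pi_P\nabla g_\zeta(x)\|\le4\sqrt\Lambda\,S$.
\end{lemma}
\begin{proof}
Each inner iteration moves the center by at most $\theta$, and rejected moves are discarded. Hence $2\|\zeta-\xin\|\le2\theta(t+T)\le t+S/16$. Since $\sqrt\Lambda/\sigma\le\mu\sqrt\rho$, Lemma~\ref{eb}(b) gives
\[
H(\zeta)\le3\mu\sqrt\Lambda\,S,\qquad\|\bar y\|\le3\mu^2\sqrt\rho\,S,\qquad\|\bar y\|^2/\bar\rho\le9\mu^4\eta^2T .
\]
The point $\bar x=\bar x(\zeta)$ minimizes $g_\zeta+\ip{\bar y}{r}$ over $P$. Thus $\Psi(\zeta)\le g_\zeta(u)+\|\bar y\|\|r(u)\|$ on $P$, which proves \eqref{p1}. Taking $u=x$ and using Young's inequality gives the left side of \eqref{p2}. By \eqref{pen} and strong convexity, $K_{\bar\rho}(x,\zeta;0)\le d_{\bar\rho}(0,\zeta)+\eta^2/2$, which gives the right side.

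Let $q=\ip{\nabla g_\zeta(x)-\nabla g_\zeta(\bar x)}{x-\bar x}^{1/2}\ge\|x-\bar x\|$. Subtract the inclusion for $\bar y$ from \eqref{pen} and multiply by $x-\bar x$. Monotonicity of $N_P$ yields
\[
q^2+\bar\rho\|r(x)\|^2\le\eta q+\|\bar y\|\|r(x)\| .
\]
By the Cauchy--Schwarz inequality,
\[
\big(q^2+\bar\rho\|r(x)\|^2\big)^{1/2}\le\big(\eta^2+\|\bar y\|^2/\bar\rho\big)^{1/2}\le4\mu^2\eta\sqrt T .
\]
This proves \eqref{p3}. If $\mu=1$, it also gives $q\le S$. Lemma~\ref{coco} below, with $F=P$, then yields $\|\Pi_P\nabla g_\zeta(x)\|\le H(\zeta)+\sqrt\Lambda\,q\le4\sqrt\Lambda\,S$.
\end{proof}

\begin{lemma}\label{noreject}
An epoch with $s\le\sigma$ either returns or is accepted.
\end{lemma}
\begin{proof}
Here $\mu=1$. By \eqref{p3}, $\sqrt\rho\,\|r(x^+)\|\le\eta$, so $\|r(x^+)\|\le1$. Then \eqref{pen} and Lemma~\ref{eb}(a) give $\|x^+-\bar x(z^+)\|\le2\eta\le\theta$. If the inner loop took its exit, Lemma~\ref{descent} gives $\|x^+-z^+\|\le12\theta$, and the algorithm returns.

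Suppose now that there was no exit and no return. By the choice of $y^0$, the functions $K_\rho(\cdot,z^0;y^0)$ and $K_{\bar\rho}(\cdot,z^0;0)$ have the same gradient at $x^0$. So \eqref{pen} gives $K_\rho(x^0,z^0;y^0)-d_\rho(y^0,z^0)\le\eta^2/2$. Also,
\[
K_\rho(x^0,z^0;y^0)=g_{z^0}(x^0)+(\bar\rho-\rho/2)\|r(x^0)\|^2\ge V .
\]
With \eqref{p2} we obtain $\phi^0\le2\Psi(z^0)-V+\eta^2\le V+11\eta^2T$. By \eqref{p2} and Lemma~\ref{descent},
\[
g_{z^+}(x^+)\le\Psi(z^+)+\eta^2/2\le\phi^T+\eta^2/2\le V-\eta T+12\eta^2T .
\]
Next, \eqref{move} and \eqref{p3} give $\sqrt\Lambda\,\|w-x^+\|\le16\eta^2T/S$. Since $w-x^+\in V_P$, the last claim of Lemma~\ref{penalty} yields
\[
g_{z^+}(w)-g_{z^+}(x^+)\le4\sqrt\Lambda\,S\|w-x^+\|+\tfrac\Lambda2\|w-x^+\|^2\le65\eta^2T .
\]
As $77\eta<1/2$, the epoch is accepted.
\end{proof}

\begin{lemma}\label{progress}
Let $T_*=\log_2\kappa+9$. Every accepted epoch with $T\ge T_*$ satisfies $\Psi(z^+)\le\Psi(z^0)-\eta T/4$.
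\end{lemma}
\begin{proof}
By \eqref{p1} and the tolerance given to Restore,
\[
\Psi(z^+)\le g_{z^+}(w)+3\kappa^24^{-T}\le g_{z^+}(w)+\eta/4 .
\]
Acceptance and \eqref{p2} give $g_{z^+}(w)\le\Psi(z^0)+\eta^2/2-\eta T/2$. The claim follows because $T\ge9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
After scaling, $N=\sqrt L\,(\Delta+R+\log^8(2\kappa L))$.

\emph{Correctness.} At a return, $\|r(x^+)\|\le1$, and \eqref{pen} gives
\[
v-2(x^+-z^+)\in\nabla f(x^+)+A^T(\bar\rho\,r(x^+))+N_P(x^+).
\]
This vector has norm at most $\eta+24\theta<1$, so the output is $1$-stationary.

\emph{Rejected epochs.} Initially $\sigma\le s\le\|A\|$, and by Lemma~\ref{noreject} a rejection requires $s>\sigma$. There are therefore at most $1+\log_2\kappa$ rejections, and in every epoch
\begin{equation}\label{rho}
s>\sigma/2,\qquad\sqrt\rho\,\|A\|\le2\kappa\sqrt\Lambda,\qquad S=\cO(1+R+t).
\end{equation}

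\emph{Accepted epochs.} The numbers $S$ and $T$ never decrease. While $T<T_*$ we have $t+T\le2S\le2(T_*+1)^{4/3}$. So the first epoch with $T\ge T_*$, if there is one, starts with $t=t_*\le2(T_*+1)^{4/3}$. Its initial center satisfies $\|z-\xin\|\le\theta t_*$. With $u=\bar x(\xin)$ we get
\[
\Psi(z)-\underline f\le f(u)-\underline f+2\|u-\xin\|^2+2\theta^2t_*^2\le2\Delta+t_*^2 .
\]
Lemma~\ref{progress} applies from this epoch on. Since $\Psi\ge\underline f$, we always have $t\le t_*+4(2\Delta+t_*^2)/\eta$. Thus, in all cases, every value of $S$ is at most a number
\[
\bar S=\cO\big(\Delta+R+\log^3(2\kappa)\big).
\]
An accepted epoch raises $1+t$ by at least $\frac12(1+t)^{3/4}$, so there are $\cO(\bar S^{1/4})$ accepted epochs. In particular, the algorithm terminates.

\emph{Cost.} Let one unit of work consist of $\sqrt L$ gradient calls and $\kappa\sqrt L$ constraint operations. Put $\lambda=\log(2\kappa L\bar S)$. In one epoch the costs are as follows.
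\begin{itemize}
\item The inner loop costs $\cO(T)$ units, by \eqref{rho}.
\item In Penalty, $\|\nabla\varphi(\xin)\|\le2S+(\bar\rho/\rho)\sqrt\rho\,\|A\|S$. This and $\bar\Lambda$ are bounded by fixed polynomials in $\kappa,L,\bar S$. So \eqref{pencost} gives $\cO(\lambda)$ passes. Each costs $\cO(\sqrt{\bar\rho/\rho})=\cO(\bar S^{5/8})$ units.
\item By \eqref{p3}, Restore starts with $\sqrt\rho\,\|r\|\le\kappa^2$. It needs $\cO(T+\lambda)$ halvings, hence $\cO(T+\lambda)$ units.
\end{itemize}
An epoch thus costs $\cO(T+\lambda\bar S^{5/8})$ units. The values of $T$ in accepted epochs sum to at most $\bar S$. There are $\cO(\lambda)$ other epochs, each with $T\le\bar S^{3/4}$. By Young's inequality, the total number of units is
\[
\cO\big(\bar S+\lambda\bar S^{7/8}+\lambda^2\bar S^{5/8}\big)=\cO(\bar S+\lambda^8)=\cO\big(\Delta+R+\log^8(2\kappa L)\big).\qedhere
\]
\end{proof}

\section{A Facial Error Bound}\label{ebsec}
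In this section $g$ is continuously differentiable near $P$. On $P$ it is $\gamma$-strongly convex with $\Lambda$-Lipschitz gradient, for arbitrary $0<\gamma\le\Lambda$. Let $x^*$ minimize $g$ over $X$.

\begin{theorem}\label{facial}
If $x\in P$, $r=r(x)$ and $v\in\nabla g(x)+A^Ty+N_P(x)$ for some $y$, then
\[
\|x-x^*\|\le\frac{\|v\|}\gamma+\sqrt{\frac\Lambda\gamma}\;\frac{\|r\|}{\sigma(\|r\|)} .
\]
\end{theorem}

The idea of moving the right-hand side along a segment and working piece by piece is from \cite{ZL22}. On each piece we use co-coercivity in place of a Hoffman bound for the multipliers. A sensitivity constant with the same square root appears in \cite{SHD} for twice differentiable objectives under a linear independence condition.

\subsection{The proof of Theorem~\ref{facial}}
\begin{lemma}\label{coco}
Let $x,x'$ lie in a face $F$, and put $q=\ip{\nabla g(x)-\nabla g(x')}{x-x'}^{1/2}$. Then $\|\Pi_F(\nabla g(x)-\nabla g(x'))\|\le\sqrt\Lambda\,q$.
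\end{lemma}
\begin{proof}
By continuity we may take $x,x'$ in the relative interior of $F$. Restrict $g$ to the affine hull of $F$, where its gradient is $\Pi_F\nabla g$, and mollify it with a kernel of small support. Along $[x',x]$ the Hessian of the mollified function lies between $0$ and $\Lambda I$. Its gradient difference is therefore $Qe$, where $e=x-x'$ and $Q$ is symmetric with $0\preceq Q\preceq\Lambda I$. Hence $\|Qe\|^2\le\Lambda\ip{Qe}{e}$. Now let the support shrink to a point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{facial}]
For $\tau\in[0,1]$, let $x_\tau$ minimize $g$ over $\{u\in P:r(u)=\tau r\}$. This set contains $(1-\tau)x^*+\tau x$, and $x_0=x^*$. We have $\ip{\nabla g(x)-v}{x_1-x}\ge0$ and $\ip{\nabla g(x_1)}{x-x_1}\ge0$. Adding these gives $\|x-x_1\|\le\|v\|/\gamma$. It remains to prove
\[
\|x_1-x_0\|\le C:=\sqrt{\Lambda/\gamma}\;\|r\|/\sigma(\|r\|).
\]

The optimal value $g(x_\tau)$ is finite and convex in $\tau$, hence bounded above and upper semicontinuous on $[0,1]$. So the points $x_\tau$ are bounded. If $\tau_i\to\tau$, every limit point of $x_{\tau_i}$ is feasible for $\tau$ and has value at most $g(x_\tau)$, so it equals $x_\tau$. Thus $x_\tau$ is continuous in $\tau$.

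Consequently, for each face $F$ the set
\[
I_F=\{\tau:\ x_\tau\in F,\ \ \Pi_F\nabla g(x_\tau)\in\operatorname{range}(\Pi_FA^T)\}
\]
is closed. These sets cover $[0,1]$. Indeed, if $x_\tau$ is in the relative interior of $F$, then $N_P(x_\tau)\perp V_F$, and the KKT conditions give $\tau\in I_F$.

Let $\tau,\tau'\in I_F$. Then $\sigma_F\ge\sigma(\|r\|)$. Put $e=x_\tau-x_{\tau'}\in V_F$, $a=\Pi_F(\nabla g(x_\tau)-\nabla g(x_{\tau'}))$ and $q=\ip ae^{1/2}$. We can write $a=\Pi_FA^Tu$ with $\|u\|\le\|a\|/\sigma_F$. By Lemma~\ref{coco},
\[
q^2=\ip{u}{Ae}\le\frac{\sqrt\Lambda\,q}{\sigma_F}\,|\tau-\tau'|\,\|r\| .
\]
Since $\sqrt\gamma\,\|e\|\le q$, we obtain $\|x_\tau-x_{\tau'}\|\le C|\tau-\tau'|$.

Finally, let $\bar\tau$ be the largest $\tau$ with $\|x_\tau-x_0\|\le C\tau$. The sets $I_F$ are closed and finite in number, so every $\tau$ close enough to $\bar\tau$ lies in a common $I_F$ with $\bar\tau$. If $\bar\tau<1$, the preceding estimate would contradict its maximality. Hence $\bar\tau=1$.
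\end{proof}

\subsection{Multipliers and the proof of Lemma~\ref{eb}}
We use the following fact. Let $u\in P$, $\nu\in N_P(u)$, and let $F=\{x\in P:\ip\nu{x-u}=0\}$ be the face exposed by $\nu$. Then
\begin{equation}\label{normal}
\xi\perp V_F\quad\Longrightarrow\quad\nu+\tau\xi\in N_P(u)\ \mbox{ for all small }|\tau| .
\end{equation}
Indeed, the tangent cone at $u$ is generated by finitely many feasible directions $e$. Each of them either lies in $V_F$ or has $\ip\nu e<0$.

\begin{lemma}\label{mult}
If $u\in X$ and $a\in N_X(u)$, there is $y$ with $a-A^Ty\in N_P(u)$ and $\|y\|\le\|\Pi_Pa\|/\sigma(0)$.
\end{lemma}
\begin{proof}
By polyhedrality, $N_X(u)=\operatorname{range}(A^T)+N_P(u)$. Take $y$ of least norm with $\nu=a-A^Ty\in N_P(u)$, and let $F$ be the face exposed by $\nu$. It contains $u$, so $\sigma_F\ge\sigma(0)$. If $\Pi_FA^Ty'=0$, then by \eqref{normal} the vector $y+\tau y'$ is also admissible for small $|\tau|$. Minimality gives $y\perp\ker(\Pi_FA^T)$. Hence $\|y\|\le\|\Pi_FA^Ty\|/\sigma_F=\|\Pi_Fa\|/\sigma_F$, and $V_F\subseteq V_P$ finishes the proof.
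\end{proof}

\begin{proof}[Proof of Lemma~\ref{eb}]
Recall that $\sigma\le\sigma(1)\le\sigma(0)$. Part (a) is Theorem~\ref{facial} with $g=g_z$ and $\gamma=1$.

Part (c) is a form of Hoffman's bound \cite{Hof}. Let $u$ be the projection of $x$ onto $X$, and apply Lemma~\ref{mult} to $a=x-u$. Then $\|a\|^2\le\ip{y}{r(x)}\le\|a\|\|r(x)\|/\sigma$.

For part (b), write $\bar x=\bar x(z)$. Lemma~\ref{mult} with $a=-\nabla g_z(\bar x)$ provides $\bar y$. Put $e=\bar x-\xin$ and
\[
c_1=\|\nabla g_z(\xin)\|,\qquad c_2=\sqrt\Lambda\,\|r(\xin)\|/\sigma,\qquad q=\ip{\nabla g_z(\bar x)-\nabla g_z(\xin)}{e}^{1/2}\ge\|e\| .
\]
Lemma~\ref{coco} and $\Lambda\ge1$ give $H(z)\le\sqrt\Lambda\,(c_1+q)$. The inclusion for $\bar y$ gives
\[
\ip{\nabla g_z(\bar x)}{e}\le\ip{\bar y}{r(\xin)}\le c_2(c_1+q).
\]
Hence $q^2\le(c_1+c_2)q+c_1c_2$, which implies $q\le c_1+2c_2$. So $H(z)\le2\sqrt\Lambda\,(c_1+c_2)$, and $c_1\le\|\nabla f(\xin)\|+2\|z-\xin\|$.
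\end{proof}

\subsection{Comparison with the global constant}\label{compare}
The constant $\bar\sigma_5$ of \cite{ZL22} bounds $\|x-x^*\|/\|r(x)\|$ when $v=0$, for all $b$ and all $g$ with given $\gamma,\Lambda$. Any such constant is at least $1/\sigma_F$ for \emph{every} face $F$.

To see this, let $\sigma_F<\infty$, let $\nu$ expose $F$, take $x^*$ in the relative interior of $F$, and put $b=Ax^*$ and $g(x)=\frac\gamma2\|x-x^*\|^2-\ip\nu x$. Choose a unit vector $e\in V_F$ with $\Pi_FA^TAe=\sigma_F^2e$. Let $x=x^*+\tau e$ and $y=-\gamma\tau Ae/\sigma_F^2$ with $\tau>0$ small. By \eqref{normal}, the vector $-\nabla g(x)-A^Ty$ is normal to $P$ at $x^*$. It is orthogonal to $V_F$, so it is also normal at $x$. Thus $v=0$ is admissible, and $\|x-x^*\|=\|r(x)\|/\sigma_F$.

The two constants can be far apart. For $P=[0,1]^2$, $A=(1,\delta)$, $b=1/2$ and $0<\delta,\epsilon<1/4$, we have $\sigma(\epsilon)=1$, whereas $\bar\sigma_5\ge1/\delta$.

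\section{A Matching Lower Bound}\label{lbsec}
We build on the chain and rotation arguments of \cite{CDHS}, the path constraints of \cite{SH}, and the division of a path between two operators in \cite{LLX23}. The chain below remains hard at infeasible points, and it is nested so that the factors $\kappa$ and $\sqrt{L/\ell}$ multiply.

\begin{proof}[Proof of Theorem~\ref{lower}]
By \eqref{scale} we may take $\ell=\epsilon=1$. Let $J=\lfloor\bar\Delta/540\rfloor$ and $q=\lfloor\sqrt L\rfloor$, and let $k\ge3$ be the largest odd integer with $2k\le\bar\kappa$. Then $Jq\ge N_0$ and $(k-1)/2\ge\bar\kappa/10$.

Index the coordinates of $\mathbb R^{Jqk}$ lexicographically by $(i,j,p)$ with $i\le J$, $j\le q$, $p\le k$. A \emph{block} consists of the coordinates with a given $(i,j)$. Write $x_{ijp}=\sqrt{\alpha_j\beta_p}\,\xi_{ijp}$, where $\alpha_1=\alpha_q=\beta_1=\beta_k=1$, all other $\alpha_j$ equal $1/q$, and all other $\beta_p$ equal $1/k$. Then $\sum\alpha_j\le3$ and $\sum\beta_p\le3$.

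\emph{Constraints.} For $p<k$, let $e_{ijp}$ be a unit normal of the hyperplane $\xi_{ijp}=\xi_{i,j,p+1}$. The matrices
\[
A=\sum_{p\ \rm odd}e_{ijp}e_{ijp}^T,\qquad D=\sum_{p\ \rm even}e_{ijp}e_{ijp}^T,
\]
summed over all blocks, are orthogonal projectors. Let $b=0$ and $P=\ker D$. Then $X$ is the subspace on which $\xi$ is constant in each block, and $P$ is its own only face.

Let $o_{ij}$ be the difference between the largest and smallest $\xi$ in block $(i,j)$. For $x\in P$,
\[
\|Ax\|^2=\sum_{i,j}\sum_{p<k}\ip{e_{ijp}}{x}^2\ge\sum_{i,j}\frac{\alpha_j}{2k}\sum_{p<k}(\xi_{ijp}-\xi_{i,j,p+1})^2\ge\frac1{2k^2}\sum_{i,j}\alpha_jo_{ij}^2 .
\]
Replacing $\xi$ in each block by the midpoint of its range shows that $\dist(x,X)^2\le\frac34\sum\alpha_jo_{ij}^2$. Hence $\sigma_P\ge1/(2k)$. As $\|A\|=1\le\sqrt L$, we get $\kappa\le2k\le\bar\kappa$.

\emph{Objective.} Put $u_i=\xi_{i11}$, $v_i=\xi_{iqk}$, $v_0=1$ and $\Phi(a)=\int_{-\infty}^a\max\{1-|\tau|,0\}\,d\tau$. Define $f(x)=216E(x/36)$, where
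\[
E(x)=\sum_{i=1}^J\Big[\Phi(1-2v_{i-1})\Phi(u_i)-u_i+\tfrac12\max\{v_i-1,0\}^2\Big]+\frac q2\sum_{i=1}^J\sum_{j<q}(\xi_{ijk}-\xi_{i,j+1,1})^2 .
\]
The two sums involve disjoint coordinates. The first has a $6$-Lipschitz gradient, because it separates over the pairs $(v_{i-1},u_i)$ and $|\Phi|,|\Phi'|,|\Phi''|\le1$ almost everywhere. The second is convex with a $2q^2$-Lipschitz gradient. So $f$ satisfies Assumption~\ref{ass}(a).

On $X$, the second sum is at least $\frac12\sum_i(u_i-v_i)^2$. Since $\frac12\max\{v-1,0\}^2\ge v-\frac32$, we get $E\ge-2J$ on $X$. Also $E(0)\le J/2$, so $\Delta\le540J\le\bar\Delta$. Finally, $\nabla E(0)$ is minus the first coordinate vector, so $R=6$.

\emph{No $x\in P$ with last coordinate zero is $1$-stationary.} At the point $x/36$, let $i\ge1$ be the first index with $v_i<1$. There $\partial E/\partial u_i=-1$ and $\partial E/\partial v_i\le0$. Let $h$ be the vector with $\xi=1$ on the coordinates $(i,\cdot,\cdot)$ and $\xi=0$ elsewhere. Then $h\in X$ and $\|h\|\le3$. The second sum in $E$ is constant along $h$, so $\ip{\nabla f(x)}{h}\le-6$. Since $A^Ty+N_P(x)$ is orthogonal to $X$, the stationarity residual is at least $2$ for every $y$.

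\emph{Chain property.} Assign coordinate $(i,j,p)$ to the operator $\nabla f$ if $p=1$, to $A$ if $p$ is even, and to $D$ if $p\ge3$ is odd. Suppose $x$ is supported on the first $c$ coordinates. Then the image of $x$ under each operator is supported on the first $c+1$ coordinates. Moreover, coordinate $c+1$ can be nonzero only for the operator to which it is assigned. This is immediate for $A$, $D$ and the second sum in $E$. For the first sum, $\partial E/\partial v_i=0$ when $v_i=0$, and $\partial E/\partial u_i=0$ when $v_{i-1}=u_i=0$.

\emph{Rotation.} Let $n=Jqk+M+1$. For $U\in\mathbb R^{n\times Jqk}$ with orthonormal columns, consider the objective $f(U^Tx)$, the symmetric matrix $UAU^T$, and the polyhedron $\ker(UDU^T)$, whose projection map is $I-UDU^T$. This instance has the same constants.

We choose $U$ while the method runs. Each new column is taken orthogonal to the earlier columns and to all queries so far, including the current one. When $c$ columns are fixed, we fix column $c+1$ only upon a call to the operator assigned to coordinate $c+1$. By the chain property, every answer is determined by the columns already fixed. When the method stops or exhausts its budget, we choose the remaining columns orthogonal also to its output $x$, if there is one. The dimension $n$ permits all these choices.

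If any column remained, the last coordinate of $U^Tx$ is zero and the output is not $1$-stationary. A successful run therefore makes a separate call for every coordinate. This means at least $Jq$ gradient calls, $Jq(k-1)/2$ products and $Jq(k-1)/2$ projections.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{basic}}\label{app}
Drop the subscript $\rho$. Write $x,y,z$ for $x^j,y^j,z^j$ and $x',y'$ for $x^{j+1},y^{j+1}$. Put $r=r(x)$, $r'=r(x')$ and $\hat r=r(\hat x)$. The function $K(\cdot,z;y')-\frac12\|\cdot\|^2-\frac\rho2\|A\,\cdot\|^2$ is convex on $P$, so
\begin{equation}\label{growth}
K(u,z;y')-d(y',z)\ge\tfrac12\|u-\hat x\|^2+\tfrac\rho2\|r(u)-\hat r\|^2\qquad(u\in P).
\end{equation}
Let $\delta=K(x,z;y')-K(x',z;y')$, so that $\omega_j=\delta+\rho\|r'\|^2$. By \eqref{sweep}, the left side of \eqref{growth} is at most $2\delta$ at $u=x$ and at most $\delta$ at $u=x'$. Thus
\begin{equation}\label{three}
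\rho\|r-\hat r\|^2\le4\delta,\qquad\|x'-\hat x\|^2+\rho\|r'-\hat r\|^2\le2\delta .
\end{equation}

(a) The update of $y$ raises $K$ by $\frac\rho8\|r\|^2$. It raises $d$ by at least $K(\hat x,z;y')-K(\hat x,z;y)=\frac\rho8\ip r{\hat r}$. The sweep then lowers $K$ by $\delta$. Hence
\[
\phi'-\phi^j\le\tfrac\rho8\|r-\hat r\|^2-\tfrac\rho8\|\hat r\|^2-\delta\le-\tfrac12\delta-\tfrac\rho8\|\hat r\|^2 .
\]
By \eqref{three}, $\omega_j\le5\delta+2\rho\|\hat r\|^2$, and (a) follows.

(b) By \eqref{three}, $\|x'-\hat x\|^2\le2\omega_j$ and $\rho\|\hat r\|^2\le2\rho\|r'\|^2+4\delta\le4\omega_j$.

(c) For every $u\in P$ we have $g_{z+e}(u)-g_z(u)=-2\ip{u-z}{e}+\|e\|^2$. Therefore
\begin{align*}
K(x',z+e;y')-K(x',z;y')&=-2\ip{x'-z}{e}+\|e\|^2,\\
\Psi(z+e)-\Psi(z)&\le-2\ip{\bar x(z)-z}{e}+\|e\|^2,\\
d(y',z+e)-d(y',z)&\ge-2\ip{\hat x-z}{e}-\|e\|^2 .
\end{align*}
The last line uses \eqref{growth} and $\frac12\|u-\hat x\|^2-2\ip{u-\hat x}{e}\ge-2\|e\|^2$. Combining the three lines with weights $1$, $2$ and $-2$ proves (c). \qed

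\begin{thebibliography}{99}\small
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{guilty} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I, II. \emph{Math. Program.} 184, 2020, and 185, 2021.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{HZA} R. Huang, J. Zhang and A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607.
\bibitem{KMM} W. Kong, J. G. Melo and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. \emph{SIAM J. Optim.} 29, 2019.
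\bibitem{LO} G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.} 82, 2022. Numbering as in arXiv:1609.04905.
\bibitem{LDHC} L. Li, K. Deng, J. Hu and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.
\bibitem{LMX} Q. Lin, R. Ma and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. \emph{Comput. Optim. Appl.} 82, 2022.
\bibitem{LLX23} W. Liu, Q. Lin and Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods. arXiv:2307.07605.
\bibitem{LLX25} W. Liu, Q. Lin and Y. Xu. A near-optimal method for linearly constrained composite non-convex non-smooth problems. arXiv:2503.22927.
\bibitem{MP} J. M. Mart\'inez and E. A. Pilotta. Inexact-restoration algorithm for constrained optimization. \emph{J. Optim. Theory Appl.} 104, 2000.
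\bibitem{RA} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{SHD} I. Suboti\'c, A. Hauswirth and F. D\"orfler. Quantitative sensitivity bounds for nonlinear programming and time-varying optimization. arXiv:2006.10693.
\bibitem{SM} A. Sujanani and R. D. C. Monteiro. An adaptive superfast inexact proximal augmented Lagrangian method for smooth nonconvex composite optimization problems. arXiv:2207.11905.
\bibitem{SH} H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.} 67, 2019.
\bibitem{ZL20} J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{ZL22} J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. \emph{SIAM J. Optim.} 32, 2022. arXiv:2006.16440.
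\bibitem{ZPL} J. Zhang, W. Pu and Z.-Q. Luo. On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints. arXiv:2207.06304.
\end{thebibliography}
\end{document}
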